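# The sample complexity of zeroth-order linear regression beyond well-conditioned designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in dimension $d$ when each sample is accessible only through $k$ evaluations of its squared loss, and the design has an unknown covariance with condition number at most $\kappa$. For $2\le k\le d/100$, and $\kappa$ up to doubly exponential in $d$, the number of samples needed for a small excess risk $\varepsilon$ is of order
$$\frac{d^2}{k\varepsilon}+\frac{d^3}{k^2}\log\Big(1+\frac{\kappa k}{\varepsilon d}\Big).$$
Earlier lower bounds do not capture the second term. With two evaluations per sample and $\kappa=d$, constant accuracy takes order $d^3$ samples, whereas $d^2$ suffice when the covariance is known. The lower bound holds for Gaussian designs and adaptive queries. It rests on an inequality limiting how fast any learner can increase the log-determinant of its information matrix, and it also gives the sharp rate for adaptive compressive covariance estimation.

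## 1 Introduction

A zeroth-order learner fits a model from values of the loss alone. When it may evaluate each sampled loss at two or more points, finite differences provide noisy directional derivatives, which can be passed to stochastic gradient descent (Agarwal et al., 2010; Duchi et al., 2015; Shamir, 2017). This approach underlies memory-efficient fine-tuning (Malladi et al., 2023) and is closely related to forward gradient descent (Baydin et al., 2022). In the standard Lipschitz setting, two-point feedback multiplies the sample complexity by the dimension.

Linear regression appears to behave in the same way. With fully observed Gaussian data, least squares has excess risk of order $d/n$. With two queries per sample, Schmidt-Hieber and Koolen (2023) obtain $d^2/n$ up to logarithms, and prove a matching lower bound for isotropic designs. Bos and Schmidt-Hieber (2024) obtain a similar rate for forward gradient descent, and Dexheimer and Schmidt-Hieber (2024) improve it by using each sample repeatedly.

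These upper bounds deteriorate with the conditioning of the design, while the risk of least squares does not. It has remained open whether this deterioration is necessary. A learner could try to remove it by adapting its query distribution to the curvature, as second-order perturbation methods and evolution strategies do (Spall, 2000; Hansen and Ostermeier, 2001). We determine the cost of such adaptation, through three results.

1. We prove a lower bound for all adaptive learners. It grows linearly in $\kappa$ until the sample size reaches order $d^3/k^2$, and logarithmically thereafter. Below this threshold, neither acceleration nor preconditioning improves on stochastic gradient descent in the worst case.

2. We give an algorithm that matches the lower bound up to a constant. It needs only a fourth-moment assumption and allows misspecification.

3. We deduce that approximating a covariance matrix within a constant factor, from $k$ adaptive linear measurements per sample, takes order $(d^3/k^2)\log\kappa$ samples.

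To our knowledge, no earlier lower bound for this regression problem increases with the condition number or exceeds order $d^2$ at constant accuracy.

## 2 Problem setup and main results

Let $(a_t,y_t)_{t\ge1}$ be independent copies of $(a,y)\in\mathbb R^d\times\mathbb R$, and write
$$f_t(\theta)=(y_t-\langle a_t,\theta\rangle)^2,\qquad R(\theta)=\mathbb Ef_t(\theta),\qquad \Sigma=\mathbb Eaa^\top.$$
In round $t$, a *$k$-point learner* selects $k$ points of $\mathbb R^d$, using its past observations and internal randomness. It then observes the values of $f_t$ at these points. After $n$ rounds it returns $\hat\theta$. With $\theta^\star$ the minimiser of $R$, its excess risk is
$$\mathcal E(\hat\theta)=R(\hat\theta)-R(\theta^\star)=(\hat\theta-\theta^\star)^\top\Sigma(\hat\theta-\theta^\star).$$

**Assumption 1 (Design).** For known $\kappa\ge1$ and $L\ge3$, we have $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\mathbb Ey^2\le1$. Every linear functional $X$ of $(a,y)$ satisfies $\mathbb EX^4\le L(\mathbb EX^2)^2$.

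Centred Gaussian vectors satisfy the moment condition with $L=3$. Throughout, $c$ and $C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm. Our rate is $N=N_1+N_2$, where
$$N_1=\frac{d^2}{k\varepsilon},\qquad N_2=\frac{d^3}{k^2}\log(1+\omega),\qquad \omega=\frac{\kappa k}{\varepsilon d}.$$

**Remark (Loss values versus linear measurements).** Our lower bound allows stronger feedback. A *$k$-measurement learner* selects $U_t\in\mathbb R^{d\times k}$ and then observes $y_t$ and $U_t^\top a_t$. It can simulate any $k$-point learner, and any method that uses $k-1$ directional derivatives at one point.

### 2.1 Gradient and covariance estimates

Put $j=\lfloor k/2\rfloor$ and fix an invertible preconditioner $A$. For a sample $(a,y)$ with loss $f$, write $z=(Aa,y)\in\mathbb R^{d+1}$ and $f^A(\theta)=f(A^\top\theta)$.

**Definition 2 (Estimates).** The gradient estimate at $\theta$ is
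$$g=\frac1{2j}\sum_{i=1}^j\big(f^A(\theta+u_i)-f^A(\theta-u_i)\big)u_i,$$
where $u_1,\dots,u_j$ are independent $\mathcal N(0,I_d)$ vectors. The second-moment estimate is
$$Z=\frac{WW^\top zz^\top WW^\top-\|W^\top z\|^2I}{j(j+1)},$$
where $W\in\mathbb R^{(d+1)\times j}$ has independent standard Gaussian entries.

The matrix $Z$ can be computed from $2j-1$ loss values. Indeed, if $w=(w',w_0)$ with $w_0\ne0$, then $\langle z,w\rangle^2=w_0^2f^A(-w'/w_0)$. Apply this to the columns $W_1,\dots,W_j$ and to $W_1+W_i$ for $i\ge2$. Polarisation gives all the products $\langle z,W_1\rangle\langle z,W_i\rangle$. Almost surely, either $z=0$ or $\langle z,W_1\rangle\ne0$, so these determine $W^\top z$ up to sign.

### 2.2 Algorithm and upper bound

The algorithm reduces the condition number for as long as this saves samples, and then runs stochastic gradient descent. The first phase follows the recursive preconditioning idea of Kamath et al. (2019). The second uses the weighted averaging of Lacoste-Julien et al. (2012).

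**Definition 3 (Algorithm).** Set $s=0$ if $\omega\le1$, and $s=\lceil\log_2\min\{\omega,\kappa\}\rceil$ otherwise. Start from $A_0=I$ and $\kappa_0=\kappa$.

1. For $i=0,\dots,s-1$, use fresh samples to compute the estimate $\hat\Sigma_i$ of $A_i\Sigma A_i^\top$ given by Proposition 11. Set
$$A_{i+1}=(\hat\Sigma_i+I/4)^{-1/2}A_i,\qquad \kappa_{i+1}=1+\kappa_i/2.$$
Return zero if this step is undefined.

2. Put $t_0=12L\kappa_sd^2/j$ and $\theta_1=0$. For $t=1,\dots,\lceil80t_0/\varepsilon\rceil$, compute a gradient estimate $g_t$ at $\theta_t$ with preconditioner $A_s$, and set
$$\theta_{t+1}=\theta_t-\frac{\kappa_s}{t+t_0}g_t.$$
Return $A_s^\top\bar\theta$, where $\bar\theta$ averages the $\theta_t$ with weights proportional to $t+t_0-1$.

**Theorem 4 (Upper bound).** Let $2\le k\le d$, $\varepsilon\in(0,1]$ and $2\le\kappa\le\exp(e^d)$. Under Assumption 1, the algorithm uses at most $CLN$ samples and achieves $\mathcal E(\hat\theta)\le\varepsilon$ with probability at least $9/10$.

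The cap on $\kappa$ serves only a union bound over the stages. Our concern is sample complexity: the covariance step uses a net of the sphere and, as written, takes exponential time.

### 2.3 Lower bound

Our main result shows that no learner does better.

**Theorem 5 (Lower bound).** Let $2\le k\le d/100$, $\varepsilon\in(0,1/128]$ and $\kappa\ge2$. For every $k$-measurement learner using $n\le cN$ samples, there is a centred Gaussian law of $(a,y)$ satisfying Assumption 1 under which
$$\mathbb P\{\mathcal E(\hat\theta)>\varepsilon\}>1/2.$$

**Corollary 6 (Covariance estimation).** Let $2\le k\le d/100$ and $C\le\kappa\le\exp(e^d)$. Suppose that $k$ linear measurements, chosen using all earlier observations, are taken of each sample from $\mathcal N(0,\Sigma)$, where $\kappa^{-1}I\preceq\Sigma\preceq I$. The minimax number of samples needed to find $\hat\Sigma$ with $\Sigma\preceq\hat\Sigma\preceq3\Sigma$, with probability $9/10$, is of order $(d^3/k^2)\log\kappa$.

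**Comparing upper and lower bounds.** For fixed $L$, the theorems match up to constants on their common range. They have three consequences.

1. When $\omega\le1$, the complexity is of order $\kappa d^2/(k\varepsilon)$. Stochastic gradient descent alone is then optimal, and the factor $\kappa$ cannot be accelerated to $\sqrt\kappa$.

2. When $k=2$, $\kappa=d$ and $\varepsilon=1/128$, the complexity is of order $d^3$. If $\Sigma$ were known, whitening and Proposition 12 would give $O(d^2)$. With fully observed Gaussian data, $O(d)$ would suffice. Zeroth-order feedback can therefore cost a factor $d^2$.

3. Even with $k=\lfloor d/100\rfloor$ evaluations per sample, order $d\log\kappa$ samples are necessary.

**On the lower bound.** The closest result is Theorem 2 of Schmidt-Hieber and Koolen (2023), which corresponds to $N_1$ with $k=2$. Its design covariance is known, and no such construction can yield $N_2$.

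The scale $d^3/k^2$ appears in covariance estimation from random projections (Azizyan et al., 2018), and Chen et al. (2023) prove an adaptive lower bound of order $d^3$ for quantum state tomography. In both problems the target is a whole matrix. Our target has only $d$ coordinates, and a well-placed query carries about $\kappa$ times as much information on it as a typical query. We must therefore limit how quickly the learner can find such queries.

The proof uses three existing tools. The information in a batch of queries is bounded by the trace of a projection, as in Duchi et al. (2015) and the two-query information bound of Janz et al. (2025). We integrate by parts against a posterior density, as in proofs of the van Trees inequality (Gill and Levit, 1995). Finally, we use the self-normalised recursion of Lai and Wei (1982). The new ingredient is an auxiliary sample drawn with the inverse covariance, which allows these tools to be combined when the geometry is unknown.

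Theorem 4 is proved in Appendix A, and Corollary 6 in Appendix B.

## 3 Proof of the lower bound

The hard designs have very small variance on a hidden subspace of dimension about $d/2$. The following matrix records how precisely the learner has measured each direction.

**Definition 7 (Information matrix).** For $\Gamma\succ0$, matrices $U_t\in\mathbb R^{d\times k}$ of rank $k$, and responses $y_t$, let
$$M_t=U_t(U_t^\top\Gamma U_t)^{-1}U_t^\top,\qquad J=\sum_{t=1}^ny_t^2M_t.$$

The matrix $\Gamma^{1/2}M_t\Gamma^{1/2}$ is an orthogonal projection of rank $k$. Hence
$$\operatorname{tr}(\Gamma M_t)=k,\qquad M_t\Gamma M_t=M_t,\qquad M_t\preceq\Gamma^{-1}.\tag{1}$$

**Proposition 8 (Growth of information).** Let $2\le k\le d/100$, $m=\lfloor d/2\rfloor$ and $\lambda>0$. Let $B\in\mathbb R^{d\times m}$ have independent standard Gaussian entries, and put $\Gamma=BB^\top+\lambda I$. Given $B$, let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,\Gamma)$ vectors. Let $y_1,y_2,\dots$ be independent standard Gaussians and $\xi$ a random element, with $(B,(\zeta_t))$, $(y_t)$ and $\xi$ independent.

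Suppose each $U_t$ has rank $k$ and is a measurable function of $\xi$ and $(y_i,U_i^\top\zeta_i)_{i<t}$. Then, for every $\tau>0$,
$$\mathbb E\log\det(I+J/\tau)\le5\sqrt{\frac{kn}{\tau}}+\frac{120k^2n}{d^2}+\frac{30k}{\tau}.$$

The bound is independent of $\lambda$, although a single query in the kernel of $B^\top$ has precision $1/\lambda$. We deduce the theorem before proving the proposition.

### 3.1 Proof of Theorem 5, sample complexity lower bound

Enlarging the span of the queries only helps the learner, so assume each $U_t$ has rank $k$.

**The instances.** Let $\Gamma=BB^\top+\lambda I$, where $B$ is either zero or as in Proposition 8. Independently draw $\mu\sim\mathcal N(0,\rho I)$, with $\rho=64\varepsilon\lambda/d$. Given $(B,\mu)$, the samples are
$$y_t\sim\mathcal N(0,1),\qquad a_t=y_t\mu+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\Gamma),$$
with $y_t$ and $\zeta_t$ independent. Then
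$$\Sigma=\Gamma+\mu\mu^\top,\qquad \theta^\star=\frac{\Gamma^{-1}\mu}{1+r},\qquad r=\mu^\top\Gamma^{-1}\mu\le\frac{\|\mu\|^2}{\lambda}.$$

Multiplying the covariates by a known constant does not change the problem. It therefore suffices to have $\lambda I\preceq\Sigma\preceq\kappa\lambda I$. We use two choices:

- (a) $B=0$ and $\lambda=1$;
- (b) $B$ Gaussian and $\lambda=8d/\kappa$, when $\kappa\ge400$.

In both cases, the required inequalities and $r\le1$ hold on the event
$$E=\{\|\mu\|^2\le\lambda,\ \|B\|\le2\sqrt d\}.$$
Since $\lambda/\rho\ge2d$, Chebyshev's inequality gives $\mathbb P\{\|\mu\|^2>\lambda\}\le2/d$. Also, $\mathbb P\{\|B\|>\sqrt d+\sqrt m+u\}\le e^{-u^2/2}$ (Davidson and Szarek, 2001). Thus $\mathbb P(E^c)\le2/d+e^{-d/25}$.

**Reduction to an effective dimension.** Define
$$D=\operatorname{tr}\big(\rho J(I+\rho J)^{-1}\big).$$
We show that the conclusion of the theorem holds whenever $\mathbb ED\le d/80$.

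Condition on $B$, the learner's randomness and all its observations. This fixes $J$ and $\hat\theta$. Round $t$ contributes the likelihood of $\mathcal N(y_tU_t^\top\mu,\,U_t^\top\Gamma U_t)$, so the posterior of $\mu$ is Gaussian with covariance
$$(\rho^{-1}I+J)^{-1}=\rho\big(I-\rho J(I+\rho J)^{-1}\big).$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{range}(B)+\operatorname{span}(\hat\theta)$. Its rank is at least $d/2-1$, and it satisfies $\Pi\hat\theta=0$ and $\Pi\Gamma^{-1}=\Pi/\lambda$. Therefore
$$\mathcal E(\hat\theta)\ge\lambda\|\Pi(\hat\theta-\theta^\star)\|^2=\frac{\|\Pi\mu\|^2}{\lambda(1+r)^2}.\tag{2}$$

If $D\le d/8$, the posterior mean $T$ of $\|\Pi\mu\|^2$ satisfies
$$T\ge\rho(d/2-1-D)\ge\rho d/4.$$
The squared norm of a Gaussian vector with mean $\nu$ and covariance $K$ has variance $2\operatorname{tr}K^2+4\nu^\top K\nu$. Here $K\preceq\rho I$, so the variance is at most $4\rho T$. By Chebyshev's inequality, with posterior probability at least $1-64/d$,
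$$\|\Pi\mu\|^2\ge T/2\ge8\varepsilon\lambda.$$
On $E$, inequality (2) then gives $\mathcal E(\hat\theta)\ge2\varepsilon$.

If $\mathbb ED\le d/80$, Markov's inequality gives $\mathbb P\{D>d/8\}\le1/10$. As $d\ge200$,
$$\mathbb P\big(E\cap\{\mathcal E(\hat\theta)>\varepsilon\}\big)\ge1-\frac1{10}-\frac{66}{d}-e^{-d/25}>\frac12.$$
Some $(B,\mu)$ in $E$ therefore provides the required instance.

**The term $N_1$.** Under choice (a), (1) gives
$$\mathbb ED\le\rho\,\mathbb E\operatorname{tr}J=64\varepsilon nk/d.$$
This is at most $d/80$ when $n\le N_1/5120$. Since $N_2\le\kappa N_1$, the theorem follows for $\kappa<400$.

**The term $N_2$.** For $\kappa\ge400$, use choice (b) and put
$$h=\frac1\rho=\frac{\kappa}{512\varepsilon},\qquad \tau=\min\Big\{h,\frac dk\Big\},\qquad \Lambda=\log\Big(1+\frac h\tau\Big).$$
Then $\tau\ge100$ and $\Lambda\ge\log2$. By concavity and monotonicity of the logarithm, every $x\ge0$ satisfies
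$$\frac{x}{x+h}\le\min\{x/h,1\}\le\frac{\log(1+x/\tau)}{\Lambda}.$$
Summing over the eigenvalues of $J$ yields $\Lambda D\le\log\det(I+J/\tau)$.

Apply Proposition 8, with $\xi$ consisting of $\mu$ and the learner's randomness. If $n\le c_1\tau d^2\Lambda/k$, then
$$\Lambda\,\mathbb ED\le5d\sqrt{c_1\Lambda}+120c_1d\Lambda+0.003d\le d\Lambda/80$$
for a sufficiently small universal $c_1$.

Finally, considering the cases $\tau=h$ and $\tau=d/k$ separately,
$$\frac{\tau d^2\Lambda}{k}\ge(\log2)\frac{d^3}{k^2}\log\Big(1+\frac{\omega}{512}\Big)\ge\frac{\log2}{512}N_2.$$
The conclusion thus holds for $n\le c\max\{N_1,N_2\}$, which proves the theorem. ∎

### 3.2 Proof of Proposition 8, growth of information

We would like to normalise the posterior score of $B$ by the information collected so far. That matrix depends on $B$, which obstructs integration by parts. We replace it by a matrix built from auxiliary observations, which are used only in the analysis.

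Write $C_t=U_t^\top\Gamma U_t$ and $Y_t=U_t^\top\zeta_t$. In round $t$, draw $Y_t'\sim\mathcal N(0,C_t^{-1})$ using fresh randomness. Define
$$v_t=U_tC_t^{-1}Y_t,\qquad w_t=U_tY_t',\qquad H_t=\tau I+\sum_{i\le t}w_iw_i^\top.$$
Let $\mathcal F_t$ be generated by $\xi$ and $(y_i,Y_i,Y_i')_{i\le t}$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(B)$. Then $H_t$ and $U_{t+1}$ are $\mathcal F_t$-measurable. Given $\mathcal G_{t-1}$, the vectors $v_t$ and $w_t$ are independent with common law $\mathcal N(0,M_t)$.

The determinants in the densities of $Y_t$ and $Y_t'$ cancel. The conditional density of $B$ given $\mathcal F_t$ is therefore
$$p_t(B)\propto\exp\Big(-\frac12\operatorname{tr}(B^\top B)-\frac12\sum_{i\le t}\big(Y_i^\top C_i^{-1}Y_i+w_i^\top\Gamma w_i\big)\Big).$$
Differentiating with the observations held fixed gives its score,
$$S_t=\nabla_B\log p_t(B)=-B+\sum_{i\le t}(v_iv_i^\top-w_iw_i^\top)B.$$

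For $d\times m$ matrices, write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|_P^2=\langle X,PX\rangle$. Define the $\mathcal G_{t-1}$-measurable quantities
$$\ell_t=\operatorname{tr}(H_{t-1}^{-1}M_t),\qquad q_t=\|H_{t-1}^{-1}S_{t-1}\|_{M_t}^2,$$
and put $F=\sum_{t=1}^n\mathbb E\ell_t$. All expectations below are finite, because $H_t^{-1}\preceq I/\tau$, $M_t\preceq I/\lambda$, and Gaussian variables have all moments. Since $BB^\top\preceq\Gamma$, (1) gives
$$\operatorname{tr}(B^\top M_tB)\le k,\qquad \|M_tB\|^2_{H_{t-1}^{-1}}\le\ell_t.\tag{3}$$

The first lemma says that queries can add much precision only if the score is already large in the queried directions.

**Lemma 9.** For every $t$, we have $(m-k-1)\,\mathbb E\ell_t\le\sqrt k\,\mathbb E\sqrt{q_t}$.

*Proof.* Condition on $\mathcal F_{t-1}$. This fixes $H=H_{t-1}$ and $U_t$, so $M=M_t$ is a smooth function of $B$. Consider the vector field $V(B)=H^{-1}MB$ on $\mathbb R^{d\times m}$.

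The derivative of $M$ in direction $X$ is $-M(XB^\top+BX^\top)M$. Hence the derivative of $V$ is the linear map
$$X\mapsto H^{-1}MX-H^{-1}MXB^\top MB-H^{-1}MBX^\top MB.$$
A map $X\mapsto PXQ$ has trace $\operatorname{tr}P\operatorname{tr}Q$, and a map $X\mapsto PX^\top Q$ has trace $\langle P,Q\rangle$. By (3),
$$\operatorname{div}V=m\ell_t-\ell_t\operatorname{tr}(B^\top MB)-\|MB\|_{H^{-1}}^2\ge(m-k-1)\ell_t.$$

For fixed observations, $p_{t-1}$ is smooth and bounded by a multiple of the standard Gaussian density. The functions $V$, $\operatorname{div}V$ and $S_{t-1}$ grow at most polynomially in $B$. Integration by parts is thus valid, and gives
$$\mathbb E[\operatorname{div}V\mid\mathcal F_{t-1}]=-\mathbb E[\langle V,S_{t-1}\rangle\mid\mathcal F_{t-1}].$$
By Cauchy–Schwarz and (3),
$$|\langle V,S_{t-1}\rangle|=|\langle M^{1/2}B,M^{1/2}H^{-1}S_{t-1}\rangle|\le\sqrt{kq_t}.$$
Taking expectations proves the claim. ∎

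The second lemma says that such queries use up the normalised score.

**Lemma 10.** We have
$$\sum_{t=1}^n\mathbb E\frac{q_t}{1+3\ell_t}\le\frac{d^2}{\tau}+12kF.$$

*Proof.* If $w\sim\mathcal N(0,M)$ and $P,Q\succeq0$, then
$$\mathbb E[(w^\top Pw)(w^\top Qw)]=\operatorname{tr}(PM)\operatorname{tr}(QM)+2\operatorname{tr}(PMQM)\le3\operatorname{tr}(PM)\operatorname{tr}(QM).\tag{4}$$

Fix $t$, and let $\mathbb E'$ denote expectation given $\mathcal G_{t-1}$. Write $H=H_{t-1}$, $S=S_{t-1}$, $M=M_t$, $w=w_t$ and $G=S_t-S$. The increment $G$ is a difference of two conditionally independent copies of $ww^\top B$. Thus $\mathbb E'G=0$, and (3) and (4) give
$$\mathbb E'\|G\|_{H^{-1}}^2=2\ell_t\operatorname{tr}(B^\top MB)+2\|MB\|_{H^{-1}}^2\le2(k+1)\ell_t.\tag{5}$$

By the Sherman–Morrison formula, $H_t^{-1}=H^{-1}-\Delta$, where
$$\Delta=\frac{H^{-1}ww^\top H^{-1}}{1+w^\top H^{-1}w},\qquad 0\preceq\Delta\preceq H^{-1}.$$
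Using $\|S+G\|_\Delta^2\ge\frac12\|S\|_\Delta^2-\|G\|_\Delta^2$, we obtain
$$\|S_t\|_{H_t^{-1}}^2\le\|S+G\|_{H^{-1}}^2+\|G\|_{H^{-1}}^2-\tfrac12\|S\|_\Delta^2.\tag{6}$$

Now $\|S\|_\Delta^2=X/(1+X')$, where $X=\|S^\top H^{-1}w\|^2$ and $X'=w^\top H^{-1}w$. We have $\mathbb E'X=q_t$, and (4) gives $\mathbb E'XX'\le3q_t\ell_t$. By Cauchy–Schwarz,
$$q_t^2\le\mathbb E'\Big[\frac X{1+X'}\Big]\,\mathbb E'[X(1+X')]\le q_t(1+3\ell_t)\,\mathbb E'\|S\|_\Delta^2.$$
Combining this with (5) and (6) yields
$$\mathbb E'\|S_t\|_{H_t^{-1}}^2\le\|S_{t-1}\|_{H_{t-1}^{-1}}^2+4(k+1)\ell_t-\frac{q_t}{2(1+3\ell_t)}.$$
Take expectations and sum over $t$. The initial potential has expectation $dm/\tau$, and the final one is nonnegative. The claim follows from $2m\le d$ and $8(k+1)\le12k$. ∎

*Proof of Proposition 8.* Sum Lemma 9 over $t$, then apply Cauchy–Schwarz and Lemma 10:
$$(m-k-1)^2F^2\le k\Big(\sum_t\mathbb E(1+3\ell_t)\Big)\Big(\sum_t\mathbb E\frac{q_t}{1+3\ell_t}\Big)\le k(n+3F)\Big(\frac{d^2}\tau+12kF\Big).$$
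Since $2\le k\le d/100$, we have $m-k-1\ge0.48d$, and so $(m-k-1)^2-36k^2\ge d^2/5$. Rearranging,
$$F^2\le\frac{5kn}\tau+\Big(\frac{60k^2n}{d^2}+\frac{15k}\tau\Big)F,$$
which implies
$$F\le\sqrt{\frac{5kn}\tau}+\frac{60k^2n}{d^2}+\frac{15k}\tau.\tag{7}$$

It remains to compare $J$ with $H_n$. Since $\tau I\preceq H_{t-1}\preceq H_n$,
$$\begin{aligned}\log\det(I+J/\tau)&\le\log\det\big((H_n+J)/\tau\big)\\&\le\log\det(H_n/\tau)+\operatorname{tr}(H_n^{-1}J)\\&\le\sum_{t=1}^n\log(1+w_t^\top H_{t-1}^{-1}w_t)+\sum_{t=1}^ny_t^2\ell_t.\end{aligned}$$
The first sum has expectation at most $F$. The second has expectation $F$, because $y_t$ is independent of $\mathcal G_{t-1}$. Together with (7), this proves the proposition. ∎

### 3.3 On the range of $k$

Some restriction on $k$ is necessary. With $2d+1$ evaluations, the polarisation argument of Section 2.1 recovers each sample up to sign. The learner can then run least squares, whose excess risk does not depend on $\kappa$.

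The dependence on conditioning therefore disappears somewhere between $k=d/100$ and $k=2d+1$. Locating this transition remains open. So does the sharp rate when a query may depend on earlier answers from the same sample, since Lemma 9 requires $U_t$ to be fixed before round $t$.

## A Proof of the upper bound

We analyse the two phases in turn and then count samples. Throughout, $k/3\le j\le d$. The fourth-moment condition of Assumption 1 is preserved by linear maps.

### A.1 Covariance estimation

**Proposition 11.** If $A\Sigma A^\top\preceq I$, then $CLd^3/k^2$ samples suffice to compute a symmetric $\hat\Sigma$ such that $\|\hat\Sigma-A\Sigma A^\top\|\le1/4$ with probability at least $1-e^{-3d}$.

*Proof.* Gaussian fourth moments give
$$\mathbb E[WW^\top zz^\top WW^\top\mid z]=j(j+1)zz^\top+j\|z\|^2I,$$
while $\mathbb E[\|W^\top z\|^2\mid z]=j\|z\|^2$. Hence $\mathbb EZ=\mathbb Ezz^\top$.

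Fix a unit vector $v\in\mathbb R^d$, identified with $(v,0)$. Given $z\ne0$, let $v_\perp$ be the component of $v$ orthogonal to $z$. Then
$$v^\top WW^\top z=\langle z,v\rangle\chi+\|z\|\|v_\perp\|\sqrt\chi\,\gamma,\qquad \|W^\top z\|^2=\|z\|^2\chi,$$
where $\chi\sim\chi_j^2$ and $\gamma\sim\mathcal N(0,1)$ are independent. Consequently,
$$|v^\top Zv|\le j^{-2}\big(2\langle z,v\rangle^2\chi^2+\|z\|^2\chi(2\gamma^2+1)\big).$$
We have $\mathbb E\langle z,v\rangle^4\le L$ and, by Minkowski's inequality, $\mathbb E\|z\|^4\le L(d+1)^2$. It follows that $\mathbb E(v^\top Zv)^2\le CLd^2/j^2$.

We now use median-of-means (see Lugosi and Mendelson, 2019). Form $Cd$ blocks, each containing $CLd^2/j^2$ independent copies of $Z$. Let $b_v$ be the median of the block averages of $v^\top Zv$. By Chebyshev's inequality, each average is within $1/16$ of $v^\top A\Sigma A^\top v$ with probability at least $7/8$. By Hoeffding's inequality, the median has the same accuracy with probability at least $1-e^{-6d}$.

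Take a $1/4$-net $\mathcal V$ of the unit sphere with at most $9^d$ points. Every symmetric matrix $P$ satisfies $\|P\|\le2\max_{v\in\mathcal V}|v^\top Pv|$ (Vershynin, 2018, Section 4.4). Choose any symmetric $\hat\Sigma$ with $|v^\top\hat\Sigma v-b_v|\le1/16$ for all $v\in\mathcal V$.

With probability at least $1-9^de^{-6d}\ge1-e^{-3d}$, the matrix $A\Sigma A^\top$ satisfies these constraints. On that event $\hat\Sigma$ exists and has error at most $1/4$. ∎

### A.2 Stochastic gradient descent

**Proposition 12.** Suppose $\bar\kappa^{-1}I\preceq A\Sigma A^\top\preceq I$. The second phase of Definition 3, run with $(A,\bar\kappa)$ in place of $(A_s,\kappa_s)$, uses at most $CL\bar\kappa d^2/(k\varepsilon)$ samples. Its excess risk is at most $\varepsilon$ with probability at least $19/20$.

*Proof.* By changing coordinates, assume $A=I$. The gradient estimate equals
$$g=2(\langle a,\theta\rangle-y)\,\frac1j\sum_{i=1}^j\langle a,u_i\rangle u_i.$$
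Thus $\mathbb Eg=2\Sigma(\theta-\theta^\star)$. By Cauchy–Schwarz and the moment assumption,
$$\mathbb E\|g\|^2=4\Big(1+\frac{d+1}j\Big)\mathbb E\big[(\langle a,\theta\rangle-y)^2\|a\|^2\big]\le\beta R(\theta)\le\beta(1+\mathcal E(\theta)),$$
where $\beta=12Ld^2/j$. Note that $t_0=\bar\kappa\beta$.

Write $r_t=\mathbb E\|\theta_t-\theta^\star\|^2$, $e_t=\mathbb E\mathcal E(\theta_t)$, $T_t=t+t_0$ and $\eta_t=\bar\kappa/T_t$. Since $\eta_t\beta\le1$ and $e_t\ge r_t/\bar\kappa$,
$$r_{t+1}\le r_t-4\eta_te_t+\eta_t^2\beta(1+e_t)\le(1-2/T_t)r_t-\eta_te_t+\eta_t^2\beta.$$
Multiplying by $T_t(T_t-1)$ gives
$$\bar\kappa(T_t-1)e_t\le(T_t-1)(T_t-2)r_t-T_t(T_t-1)r_{t+1}+\bar\kappa t_0.$$

Moreover, $r_1\le\bar\kappa\,\theta^{\star\top}\Sigma\theta^\star\le\bar\kappa\,\mathbb Ey^2\le\bar\kappa$. Sum over $t\le n=\lceil80t_0/\varepsilon\rceil$, and use $\sum_t(T_t-1)\ge n^2/2$. By convexity,
$$\mathbb E\mathcal E(\bar\theta)\le\frac{2(t_0^2+nt_0)}{n^2}\le\frac{4t_0}n\le\frac\varepsilon{20}.$$
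Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4

Write $\Sigma_i=A_i\Sigma A_i^\top$, and suppose $\kappa_i^{-1}I\preceq\Sigma_i\preceq I$. If stage $i$ succeeds, then
$$\Sigma_i\preceq\hat\Sigma_i+I/4\preceq\Sigma_i+I/2\preceq(1+\kappa_i/2)\Sigma_i.$$
Hence $\kappa_{i+1}^{-1}I\preceq\Sigma_{i+1}\preceq I$.

There are $s\le2e^d$ stages, so all succeed with probability at least $1-2e^{-2d}\ge19/20$. Proposition 12 then gives overall success probability at least $9/10$.

If $\omega\le1$, there are no preconditioning stages, and the sample count is at most
$$CL\frac{\kappa d^2}{k\varepsilon}=CL\frac{d^3}{k^2}\omega\le\frac{CL}{\log2}N_2.$$

If $\omega>1$, then $s\le C\log(1+\omega)$ and $\kappa_s\le2+2^{-s}\kappa\le3+\varepsilon d/k$. The sample count is at most
$$CL\Big(\frac{sd^3}{k^2}+\frac{3d^2}{k\varepsilon}+\frac{d^3}{k^2}\Big),$$
which is again of order $LN$. ∎

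## B Proof of Corollary 6

For the upper bound, set $y=0$, so that $W^\top z$ can be measured directly. Run $s=\lceil\log_2\kappa\rceil$ preconditioning stages. By Appendix A.3, with probability at least $19/20$ we have $I/3\preceq A_s\Sigma A_s^\top\preceq I$. On that event, $\hat\Sigma=(A_s^\top A_s)^{-1}$ satisfies $\Sigma\preceq\hat\Sigma\preceq3\Sigma$.

For the lower bound, suppose that a covariance estimator succeeds with $n$ samples. Put $\varepsilon=k/(2d)\le1/200$. Given a Gaussian regression instance satisfying Assumption 1, run the estimator on its covariates. Then apply Proposition 12 with $A=\hat\Sigma^{-1/2}$ and $\bar\kappa=3$.

The resulting $k$-measurement learner uses at most $n+Cd^3/k^2$ samples and has excess risk at most $\varepsilon$ with probability at least $17/20$. Theorem 5 therefore implies
$$n+C\frac{d^3}{k^2}>c\frac{d^3}{k^2}\log(1+2\kappa).$$
Once $\kappa$ exceeds a universal constant, this gives $n\ge(c/2)(d^3/k^2)\log\kappa$. ∎
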